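# Every Convex Class Has a Margin-Adapted Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sabato, Srebro and Tishby analyzed large-margin learning with $L_2$ regularization by splitting the class into a low-dimensional part and a part that is small at the scale of the margin. We ask whether such a split needs Euclidean geometry, and show that convexity is enough. Let a convex class have fat-shattering dimension $k$ at margin $\gamma$, and let $\eta\in(0,1]$. Then it lies in the sum of a linear space of dimension at most $(1+\eta)k$ and a class whose $L_2$ entropy at scale $C\gamma/\eta^6$ is at most $\eta k$ under every distribution. No boundedness or regularity is assumed, and the converse holds as well. It follows that, up to a constant change of margin, the fat-shattering dimension of convex classes is subadditive within a factor $1+\eta$, for any number of summands. We also obtain range-free bounds for piecewise linear combinations of convex classes, and a single feature map whose covariance determines the covering numbers of the class under every distribution, up to a factor $e^{O(k)}$.

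## 1. Introduction

This paper asks what a convex class of predictors must look like if it can be learned with a margin.

There are two standard reasons for a class to be learnable. It may have few parameters, in which case the size of its functions is irrelevant. Or it may be small at the scale of the margin, in which case the number of parameters is irrelevant. Sabato, Srebro and Tishby (2013) showed that for linear predictors of bounded Euclidean norm the two reasons must be added together. Their *margin-adapted dimension* counts parameters in the leading principal directions and measures the norm in the others. In their upper bound, the first part enters through its linear dimension and the second through its covering numbers.

That split is an orthogonal projection, and it has no evident analogue for other regularizers or for shape constraints. Yet a lemma behind their lower bound, that shattering can always be done with exact margins, uses only convexity. So does every convex class split in this way, or can a convex class be learnable for some third reason?

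We show that there is no third reason. Let $\kappa_s(\mathcal F)$ be the least value of $\dim V+H(s,\mathcal G)$ over all inclusions $\mathcal F\subseteq V+\mathcal G$. Here $V$ is a linear space of functions, and $H(s,\mathcal G)$ is the $L_2$ entropy of $\mathcal G$ at scale $s$ under the worst distribution. Our main result is that for every convex class, every $s>0$ and every $\eta\in(0,1]$,

$$
\frac{1}{1+\eta}\,\mathrm{fat}_{13s/\sqrt\eta}(\mathcal F)\;\le\;\kappa_s(\mathcal F)\;\le\;(1+\eta)\,\mathrm{fat}_{c\eta^6 s}(\mathcal F),\tag{1}
$$

where $c>0$ is universal. The right-hand inequality is the substantial one. From a combinatorial assumption it produces one linear space that serves all distributions at once.

The fat-shattering dimension of a convex class therefore behaves much like a linear dimension. For example, any convex classes satisfy

$$
\mathrm{fat}_{C\eta^{-7}(\gamma_1+\dots+\gamma_r)}(\mathcal F_1+\dots+\mathcal F_r)\le(1+\eta)\sum_{i=1}^r\mathrm{fat}_{\gamma_i}(\mathcal F_i).\tag{2}
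$$

Without convexity, the sum of two classes of dimension one can have arbitrarily large dimension.

The proof of (1) has three components:

- An inequality that bounds the fat-shattering dimension from below by ratios of volumes.
- A choice of about $k$ *anchor* points, such that differences of functions that agree on the anchors form a class of small entropy.
- A lifting theorem, which shows that a *linear* function of the anchor values predicts the whole function up to a class of small entropy.

### 1.1 Paper Structure

Section 2 reviews earlier work. Sections 3 and 4 fix notation and list the results we cite. Section 5 defines $\kappa_s$ and relates it to the Euclidean case. The two inequalities in (1) are proved in Sections 6 and 7, and their consequences in Section 8. Section 9 shows which features of the statements are necessary, and Section 10 concludes. Three routine proofs are deferred to Appendix A.

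## 2. Related Work

For classes bounded by $R$, Mendelson and Vershynin (2003) proved that $H(s,\mathcal F)\le C\,\mathrm{fat}_{cs}(\mathcal F)\ln(2R/s)$ for $s<R$. Rudelson and Vershynin (2006) removed the logarithm and the boundedness, assuming that the fat-shattering dimension halves whenever the scale grows by a fixed factor. That assumption fails for classes with a few very long directions, which are the ones that motivate the margin-adapted dimension. Equation (1) shows that for convex classes this is the only obstruction: the logarithm disappears once one linear space is removed. Our proof uses their theorem.

Mendelson and Schechtman (2004) used volumes to study shattering by linear functionals on normed spaces, and Ashlagi et al. (2026) study margin learning in such spaces. Ullrich (2025) bounds the uniform error of recovering a convex class from $n$ values by $n+1$ times an entropy number. In (1) the loss of scale does not grow with the dimension, because the remainder is measured by its entropy.

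For $r$ classes bounded by $R$ with total fat-shattering dimension $D$, Attias and Kontorovich (2024) bound the dimension of a $1$-Lipschitz aggregate, such as the mean, by $O(D\ln^{1+\epsilon}(Rr/\gamma))$. Their arXiv version also states a range-free bound for rules that commute with shifts, but Theorem 16(a) below shows that no such bound holds for the mean of general classes. Aiyer et al. (2026) and Alon et al. (2026) obtain covering bounds at the optimal scale, again for bounded classes. Inequality (2) has no logarithm and no dependence on the range.

In convex geometry, Milman's ellipsoid theorem (Milman, 1988; Pisier, 1989) compares a convex body in $\mathbb R^n$ with an ellipsoid at an entropy cost of $O(n)$. For us $n$ would be the size of the domain, whereas we can afford only $O(k)$. Our induction is modelled on Milman's iteration and on Pisier's use of a semigroup to isolate the linear part of a function. We know of no earlier splitting theorem like (1).

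## 3. Problem Setting and Definitions

A *class* is a non-empty set $\mathcal F\subseteq\mathbb R^{\mathcal X}$, where $\mathcal X$ is any set. It is *symmetric* if $\mathcal F=-\mathcal F$. Sums of classes are Minkowski sums. For finite $S\subseteq\mathcal X$, the restriction $\mathcal F|_S$ is a subset of $\mathbb R^S$, and $\mathrm{vol}(\mathcal F|_S)$ is its $|S|$-dimensional volume. Zero-dimensional volumes equal $1$.

**Definition 1.** A finite set $S$ is *$\gamma$-shattered* by $\mathcal F$ if there is a witness $w\in\mathbb R^S$ such that for every $y\in\{\pm1\}^S$, some $f\in\mathcal F$ has $y(x)(f(x)-w(x))\ge\gamma$ for all $x\in S$. The supremum of the sizes of such sets is $\mathrm{fat}_\gamma(\mathcal F)$.

For convex $\mathcal F$, the set $S$ is $\gamma$-shattered exactly when $\mathcal F|_S$ contains a translate of $[-\gamma,\gamma]^S$ (Sabato et al., 2013, Section 7.2). We use this throughout.

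Distributions $\mu$ on $\mathcal X$ are finitely supported, and $\|f\|_\mu^2=\mathbb E_{x\sim\mu}f(x)^2$.

**Definition 2.** Let $\mathcal N(s,\mathcal G,\mu)$ be the least number of closed $\|\cdot\|_\mu$-balls of radius $s$, with arbitrary centers, that cover $\mathcal G$. The *uniform entropy* of $\mathcal G$ is $H(s,\mathcal G)=\sup_\mu\ln\mathcal N(s,\mathcal G,\mu)$.

We write $|\cdot|$ for the Euclidean norm and $\mathbb B^m$ for its unit ball. The standard Gaussian measure on $\mathbb R^m$ is $\Gamma$, and $\xi\sim\Gamma$. The letters $C,c$ denote positive universal constants that may change between occurrences. The constants $C_0,C_1$ are fixed.

## 4. Preliminaries

We use the following published results.

**(F1)** A finite binary class of VC dimension $k$ with $N$ members has at most $kN$ unordered pairs that differ in exactly one position (Haussler et al., 1994).

**(F2)** Let $K\subseteq\mathbb R^a\times\mathbb R^b$ be a convex body with projection $K'$ on $\mathbb R^a$ and fibers $K_u\subseteq\mathbb R^b$. Then $\mathrm{vol}(K')\max_u\mathrm{vol}(K_u)\le\binom{a+b}{a}\mathrm{vol}(K)$ (Rogers and Shephard, 1958).

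**(F3)** A section of the unit cube by an affine subspace of codimension $d$ has volume at most $2^{d/2}$ (Ball, 1989).

**(F4)** There is $C_0\ge1$ with the following property. Every symmetric convex body $K\subseteq\mathbb R^m$ has a centered ellipsoid $E$ such that, for all $a\ge1$, $K$ is covered by at most $e^{C_0m/a}$ translates of $aE$, and $E$ by at most $e^{C_0m/a}$ translates of $aK$ (Pisier, 1989, Chapter 7). The case $a=1$ holds for every bounded convex set with non-empty interior (Milman and Pajor, 2000).

**(F5)** Closed symmetric convex sets $A,A'$ satisfy $\Gamma(A\cap A')\ge\Gamma(A)\Gamma(A')$ (Royen, 2014). They also satisfy the classical shift inequalities $e^{-|y|^2/2}\Gamma(A)\le\Gamma(y+A)\le\Gamma(A)$. By log-concavity, $\Gamma(\frac12(D-D))\ge\Gamma(D)$ for compact convex $D$.

**(F6)** If $\mathrm{fat}_{16s}(\mathcal G)\le\frac12\mathrm{fat}_s(\mathcal G)$ for all $s>0$, then $H(s,\mathcal G)\le C\,\mathrm{fat}_{cs}(\mathcal G)$ for all $s>0$ (Rudelson and Vershynin, 2006, Theorem 1.3).

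We need (F6) when only an upper bound on the dimension is regular. The reduction is in Appendix A.1.

**Lemma 3.** *Let $\mathcal X$ be finite and let $j,s_0>0$. If $\mathrm{fat}_s(\mathcal G)\le j\sqrt{s_0/s}$ for all $s\ge s_0$, then $H(Cs_0,\mathcal G)\le j$.*

## 5. The Margin-Adapted Dimension of a Class

Let $\mu$ be a distribution on $\mathbb R^d$ whose second moment matrix has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The margin-adapted dimension of Sabato et al. is

$$k_\gamma(\mu)=\min\Big\{k:\sum_{i>k}\lambda_i\le\gamma^2k\Big\}.$$

It splits the class $\mathcal W=\{x\mapsto\langle w,x\rangle:|w|\le1\}$ into a part of dimension $k_\gamma$ and a remainder. By Sudakov's inequality, the remainder has entropy $O(k_\gamma)$ at scale $\gamma$. These two properties make sense for any class.

**Definition 4.** The *margin-adapted dimension* of $\mathcal F$ at scale $s$ is

$$\kappa_s(\mathcal F)=\inf\{\dim V+H(s,\mathcal G)\;:\;V\subseteq\mathbb R^{\mathcal X}\text{ a linear space},\ \mathcal F\subseteq V+\mathcal G\}.$$

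Adding the spaces and the covers gives

$$\kappa_{s+s'}(\mathcal F+\mathcal F')\le\kappa_s(\mathcal F)+\kappa_{s'}(\mathcal F').\tag{3}$$

For $\mathcal W$, Definition 4 recovers the original quantity, maximized over the distributions on the domain. The proof is in Appendix A.2.

**Proposition 5.** *Consider $\mathcal W$ on a domain $\mathcal X\subseteq\mathbb R^d$, and let $k^*_\gamma=\sup_\mu k_\gamma(\mu)$. Then $c(k^*_\gamma+1)\le\kappa_\gamma(\mathcal W)+1\le C(k^*_\gamma+1)$.*

## 6. An Upper Bound on Shattering

We first show that a convex class that splits cannot shatter a large set.

**Theorem 6.** *For every convex class $\mathcal F$, $s>0$ and $\eta\in(0,1]$, we have $\mathrm{fat}_{13s/\sqrt\eta}(\mathcal F)\le(1+\eta)\kappa_s(\mathcal F)$.*

**Proof.** Let $\mathcal F\subseteq V+\mathcal G$, with $m=\dim V$ and $h=H(s,\mathcal G)$ finite. Put $\theta=13s/\sqrt\eta$, and let $S$ be a $\theta$-shattered set of size $n$. Let $d\ge n-m$ be the codimension of $V|_S$ in $\mathbb R^S$. If $d\le\eta n/2$, then $n\le m/(1-\eta/2)\le(1+\eta)m$.

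Suppose that $d>\eta n/2$. Let $Y$ be uniform on a cube of side $2\theta$ inside $\mathcal F|_S$, and let $Y'$ be its orthogonal projection onto $(V|_S)^\perp$. By (F3), the density of $Y'$ is at most $(\sqrt2/2\theta)^d$. Covering $\mathcal G$ under the uniform distribution on $S$ shows that $Y'$ lies in a union of at most $e^h$ Euclidean balls of radius $s\sqrt n$. Since $\mathrm{vol}(\mathbb B^d)\le(2\pi e/d)^{d/2}$,

$$1\le e^h\Big(\frac s\theta\sqrt{\frac{\pi en}{d}}\Big)^d\le e^h\Big(\frac{\sqrt{2\pi e}}{13}\Big)^d\le e^{h-d}.$$

Hence $n\le m+d\le m+h$. ∎

## 7. A Matching Lower Bound

Theorem 6 leaves open the possibility that a convex class shatters only small sets and still has no good split. The next theorem rules this out.

**Theorem 7 (Splitting).** *Let $\mathcal F\subseteq\mathbb R^{\mathcal X}$ be convex, let $k=\mathrm{fat}_\gamma(\mathcal F)<\infty$, and let $\eta\in(0,1]$. There is a linear map $P:\mathbb R^{\mathcal X}\to\mathbb R^{\mathcal X}$ of rank at most $(1+\eta)k$ such that*

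$$H\big(C\gamma/\eta^6,\;(I-P)(\mathcal F-\mathcal F)\big)\le\eta k.$$

Take $V$ to be the range of $P$ and $\mathcal G=(I-P)\mathcal F$, which lies in a translate of $(I-P)(\mathcal F-\mathcal F)$. With $\eta/2$ in place of $\eta$, this gives the right-hand side of (1).

Section 7.1 selects the anchors. Section 7.2 proves a fact about Gaussian smoothing, which Section 7.3 uses to build a linear predictor from the anchor values. Section 7.4 combines these steps.

### 7.1 Anchors Based on Volume

The first lemma applies (F1) to a random grid. The encoding of grid points by thresholds is as in Haussler (1995).

**Lemma 8.** *Let $K\subseteq\mathbb R^m$ be a convex body, viewed as a class on $m$ points. Let $K^{(i)}$ be its projection along coordinate $i$. Then*

$$\mathrm{fat}_\gamma(K)\ge\sum_{i=1}^m\Big(1-2\gamma\,\frac{\mathrm{vol}(K^{(i)})}{\mathrm{vol}(K)}\Big).$$

**Proof.** Let $z$ be uniform on $[0,2\gamma)^m$, and let $\Lambda=K\cap(z+2\gamma\mathbb Z^m)$. Join two points of $\Lambda$ if they are neighbors in the grid. By convexity, the points of $\Lambda$ on any grid line are consecutive. So the number of edges in direction $i$ is at least $|\Lambda|$ minus the number of grid lines in that direction that meet $K$. The expected number of edges is therefore at least

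$$\sum_{i=1}^m\Big(\frac{\mathrm{vol}(K)}{(2\gamma)^m}-\frac{\mathrm{vol}(K^{(i)})}{(2\gamma)^{m-1}}\Big).$$

Encode $v\in\Lambda$ by the bits $\mathbf 1[v_i>a]$, indexed by pairs $(i,a)$ with $a\in z_i+\gamma+2\gamma\mathbb Z$. Neighbors differ in exactly one bit. A shattered set of bits contains at most one pair for each $i$. Its coordinates are $\gamma$-shattered by $K$, because $|v_i-a|\ge\gamma$ always holds. By (F1), there are at most $\mathrm{fat}_\gamma(K)|\Lambda|$ edges. Now take expectations and use $\mathbb E|\Lambda|=\mathrm{vol}(K)/(2\gamma)^m$. ∎

We choose the anchors to maximize volume, with a fixed price for each point. The passage from fibers to their differences below is a form of an inequality of Rudelson (2000).

**Lemma 9.** *Let $\mathcal X$ be finite, let $\mathcal F$ be compact and convex, and let $t=4\gamma/\eta$ with $\eta\in(0,1]$. Let $S\subseteq\mathcal X$ maximize $\mathrm{vol}(\mathcal F|_S)/t^{|S|}$. Put $m=|S|$ and $\mathcal B_0=\{f\in\mathcal F-\mathcal F:f|_S=0\}$. Then $m\le(1+\eta)\mathrm{fat}_\gamma(\mathcal F)$, and*

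$$\mathrm{fat}_s(\mathcal B_0)\le m\sqrt{23t/s}\qquad\text{for all }s\ge23t.$$

**Proof.** Comparison with the empty set gives $\mathrm{vol}(\mathcal F|_S)>0$. For $x\in S$, maximality gives $\mathrm{vol}(\mathcal F|_{S\setminus\{x\}})\le\mathrm{vol}(\mathcal F|_S)/t$. Lemma 8 then yields $\mathrm{fat}_\gamma(\mathcal F)\ge m(1-\eta/2)\ge m/(1+\eta)$.

Let $S'$ be a set of size $n\ge1$ that is $s$-shattered by $\mathcal B_0$. It is disjoint from $S$. Let $K=\mathcal F|_{S\cup S'}$, with fibers $K_u$ over $u\in\mathbb R^S$. Both $\mathcal F|_S$ and $\mathcal B_0|_{S'}$ have non-empty interior, so $K$ does too. Consider

$$\tilde K=\{(\delta,u,y):(u,y)\in K,\ (u,y+\delta)\in K\}\subseteq\mathbb R^n\times\mathbb R^{m+n}.$$

Its projection on $\delta$ is $\mathcal B_0|_{S'}$, and its fiber over $\delta=0$ is $K$. Its volume is $\int\mathrm{vol}(K_u)^2du\le\mathrm{vol}(K)\max_u\mathrm{vol}(K_u)$. Applying (F2) to $\tilde K$ and then to $K$, we get

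$$(2s)^n\le\mathrm{vol}(\mathcal B_0|_{S'})\le\binom{m+2n}{n}\max_u\mathrm{vol}(K_u)\le\binom{m+2n}{n}\binom{m+n}{n}\frac{\mathrm{vol}(K)}{\mathrm{vol}(\mathcal F|_S)}.$$

By maximality the last ratio is at most $t^n$. Thus $2s\le e^2(2+m/n)(1+m/n)t$, and so $s<23t\max(1,m/n)^2$. For $s\ge23t$ this forces $n\le m\sqrt{23t/s}$. ∎

By Lemma 3, the anchor values thus determine a function up to a class of small entropy. The dependence on those values may be far from linear, however, and the values may be arbitrarily large. The rest of this section makes the dependence linear.

### 7.2 Smoothing a Transport Map

For $\rho\in(0,1)$, define

$$Qh(u)=\rho^{-1}\,\mathbb E\,h\big(\rho u+\sqrt{1-\rho^2}\,\xi\big).$$

On vector-valued functions $Q$ acts coordinatewise. It multiplies the Hermite component of degree $i$ by $\rho^{i-1}$. Write $\ell(h)=\mathbb E[h(\xi)\xi]$, and let $\|\cdot\|_2$ be the norm of $L_2(\Gamma)$. Every scalar $h\in L_2(\Gamma)$ of mean zero then satisfies

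$$\|Qh\|_2\le\|h\|_2,\qquad|\ell(h)|\le\|h\|_2,\qquad\|Qh-\langle\ell(h),\cdot\rangle\|_2\le\rho\|h\|_2.\tag{4}$$

So $Q$ makes a function nearly linear. The next lemma shows that, when applied to a suitable map, it also keeps the image spread out. The use of the concavity of $\ln\det$ is as in the proof of the entropy power inequality by Rioul (2017).

**Lemma 10.** *Let $j\ge1$, and let $\nu\le e^j\Gamma$ be a compactly supported probability measure on $\mathbb R^m$ with mean zero. There is a map $T$ with $T(\xi)\sim\nu$ such that:*

*(a) $\mathbb E|T(\xi)-\xi|^2\le2j$;*

*(b) every Borel set $A$ with $\mathbb P[QT(\xi)\in A]\ge\frac12$ has $\Gamma(A)\ge e^{-4j}$.*

**Proof.** Let $T=\nabla\varphi$, with $\varphi$ convex, be the optimal quadratic transport map from $\Gamma$ to $\nu$ (Brenier, 1991). It is bounded. Since $\mathrm{KL}(\nu\|\Gamma)\le j$, part (a) follows from the inequality $\mathbb E|T(\xi)-\xi|^2\le2\,\mathrm{KL}(\nu\|\Gamma)$ of Talagrand (1996).

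The distributional Hessian of $\varphi$ is a positive semidefinite measure. Let $M$ be the density of its absolutely continuous part. By McCann (1997, Theorem 4.4), almost everywhere $M$ is positive definite and the change of variables formula holds with Jacobian $\det M$. Hence

$$\mathrm{KL}(\nu\|\Gamma)=\mathbb E\Big[\tfrac12|T(\xi)|^2-\tfrac12|\xi|^2-\ln\det M(\xi)\Big].\tag{5}$$

The map $QT$ is smooth, and its derivative is a Gaussian average of the distributional Hessian. Therefore

$$\nabla QT(u)\succeq\mathbb E\,M\big(\rho u+\sqrt{1-\rho^2}\,\xi\big)\succ0.$$

In particular $QT$ is injective, and the law $\nu'$ of $QT(\xi)$ satisfies (5) with $QT$ and $\nabla QT$ in place of $T$ and $M$. By (4), $\mathbb E|QT|^2\le\mathbb E|T|^2$. By concavity, $\mathbb E\ln\det\nabla QT\ge\mathbb E\ln\det M$. Thus $\mathrm{KL}(\nu'\|\Gamma)\le j$.

Finally, data processing gives $\mathrm{KL}(\nu'\|\Gamma)\ge\nu'(A)\ln(1/\Gamma(A))-\ln2$. So $\ln(1/\Gamma(A))\le2j+2\ln2\le4j$. ∎

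### 7.3 A Linear Predictor from the Anchors

**Theorem 11 (Lifting).** *Let $\mathcal X$ be finite, and let $\mathcal B\subseteq\mathbb R^{\mathcal X}$ be compact, convex and symmetric. Let $\Pi:\mathbb R^{\mathcal X}\to\mathbb R^m$ be linear, with $m\ge1$, and suppose that $K=\Pi\mathcal B$ has non-empty interior. Assume that $\mathcal B_0=\mathcal B\cap\ker\Pi$ satisfies*

$$H\big((m/j)^2,\mathcal B_0\big)\le j\qquad\text{for all real }j\in(0,m].\tag{6}$$

*Then for every $h\in(0,m]$ there is a linear map $L:\mathbb R^m\to\mathbb R^{\mathcal X}$ with*

$$H\big(C(m/h)^{9/2},\,(I-L\Pi)\mathcal B\big)\le h.$$

We set up some notation for the proof. After composing $\Pi$ with an invertible linear map, we may assume that the ellipsoid of $K$ in (F4) is $E=\sqrt m\,\mathbb B^m$. For $1\le j\le m$, put $\lambda_j=16C_0m/j$. The set $4E$ has Gaussian measure at least $15/16$, and it is covered by at most $e^{j/4}$ translates of $\lambda_jK$. By (F5),

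$$\Gamma(\lambda_jK)\ge\tfrac{15}{16}e^{-j/4}\ge e^{-j/2}.\tag{7}$$

Write $R_L=I-L\Pi$ for the residual map, and define the compact symmetric convex set

$$A_\mu(L,j,\tau)=\Pi\{f\in\lambda_j\mathcal B:\|R_Lf\|_\mu\le\tau\}.$$

Call $L$ *$(j,\tau)$-good* if $\Gamma(A_\mu(L,j,\tau))\ge e^{-j}$ for every distribution $\mu$.

The next lemma improves a good map. Apart from an additive term, the residual shrinks by a factor of order $\rho$, while $j$ grows only by a factor of order $\ln(1/\rho)$.

**Lemma 12.** *Let $\rho\in(0,1)$, $b=10+16\ln(3/\rho)$, $1\le j\le m/b$ and $\tau>0$. If a $(j,\tau)$-good map exists, then so does a $(bj,\tau')$-good map, where*

$$\tau'=12\rho\tau+32C_0\rho^{-1}(m/j)^3.$$

**Proof.** Let $L$ be $(j,\tau)$-good.

*Step 1: one random function for all distributions.* Call a random element $f$ of $\lambda_j\mathcal B$ *admissible* if $\mathbb Ef=0$ and the law of $\Pi f$ is at most $e^j\Gamma$. Mixtures of admissible laws are admissible. So the vectors $(\mathbb E[(R_Lf)(x)^2])_{x\in\mathcal X}$ of admissible elements form a convex set $\mathcal V$.

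Given $\mu$, draw $u$ from $\Gamma$ conditioned on $A_\mu(L,j,\tau)$. Let $f$ be the element of least Euclidean norm in $\{f\in\lambda_j\mathcal B:\|R_Lf\|_\mu\le\tau,\ \Pi f=u\}$. This choice is odd in $u$, so $f$ is admissible. Thus every $\mu$ has some $v\in\mathcal V$ with $\langle\mu,v\rangle\le\tau^2$.

If $\mathcal V$ missed the open set $\{v:\max_xv_x<4\tau^2\}$, a separating hyperplane would give a distribution $\mu$ violating this. Hence some admissible $f$ has $\mathbb E[(R_Lf)(x)^2]\le4\tau^2$ for every $x$.

*Step 2: smoothing.* Apply Lemma 10 to the law of $\Pi f$, and define $\Phi(u)=\mathbb E[f\mid\Pi f=T(u)]$. Almost everywhere, $\Phi\in\lambda_j\mathcal B$ and $\Pi\Phi=T$. Each function $r_x(u)=(R_L\Phi(u))(x)$ has mean zero and $\|r_x\|_2\le2\tau$. By convexity and linearity,

$$Q\Phi\in(\lambda_j/\rho)\mathcal B,\qquad\Pi Q\Phi=QT,\qquad(R_LQ\Phi)(x)=Qr_x.$$

*Step 3: the new map.* The matrix $\mathbb E[(T(\xi)-\xi)(T(\xi)-\xi)^\top]$ has trace at most $2j$. Its eigenvectors with eigenvalue at most $1/4$ therefore span a subspace $W$ of codimension at most $8j$.

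Define the linear map $Jv=\ell(\langle v,T\rangle)$. For $v\in W$, the function $u\mapsto\langle v,T(u)-u\rangle$ has mean zero and norm at most $|v|/2$. Applying (4) to it gives $|Jv-v|\le|v|/2$, so $|Jv|\ge|v|/2$, and also

$$\|\langle v,QT\rangle-\langle Jv,\cdot\rangle\|_2\le\rho|v|/2\le\rho|Jv|.\tag{8}$$

Since $J$ is injective on $W$, the space $Z=(JW)^\perp$ has dimension at most $8j$. For each $x$, write $\ell(r_x)=Jv_x+z_x$ with $v_x\in W$ and $z_x\in Z$. Both $|Jv_x|$ and $|z_x|$ are at most $2\tau$. Define

$$(L'u)(x)=(Lu)(x)+\langle v_x,u\rangle.$$

This map does not depend on any distribution. By (4) and (8),

$$(R_{L'}Q\Phi(u))(x)=Qr_x(u)-\langle v_x,QT(u)\rangle=\langle z_x,u\rangle+e_x(u),\qquad\|e_x\|_2\le4\rho\tau.\tag{9}$$

*Step 4: returning to a smaller multiple of $\mathcal B$.* Fix $\mu$ and put $j'=bj$. The functions $x\mapsto\langle z_x,u\rangle$ form a linear space $\mathcal Z$ of dimension at most $8j$. Let

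$$\mathcal D=\{g\in\mathcal Z:\|g\|_\mu\le4\tau\}+\{g:\|g\|_\mu\le8\rho\tau\}.$$

This set is closed, convex and symmetric. By the usual volume bound, it is covered by at most $(3/\rho)^{8j}$ balls of radius $12\rho\tau$. By (9) and two applications of Markov's inequality, $R_{L'}Q\Phi(\xi)\in\mathcal D$ with probability at least $1/2$. Lemma 10(b) now shows that the compact symmetric convex set

$$A'=\Pi\{f'\in(\lambda_j/\rho)\mathcal B:R_{L'}f'\in\mathcal D\}$$

has $\Gamma(A')\ge e^{-4j}$. By (F5) and (7), $\Gamma(A'\cap\lambda_{j'}K)\ge e^{-4j-j'/2}$.

Every point of this intersection equals $\Pi f=\Pi f'$ for some $f\in\lambda_{j'}\mathcal B$ and some $f'$ as in the definition of $A'$. Then

$$R_{L'}f=R_{L'}f'+(f-f')\in\mathcal D+(2\lambda_j/\rho)\mathcal B_0.$$

By (6), the right-hand side is covered by at most $(3/\rho)^{8j}e^j$ balls of radius $12\rho\tau+(2\lambda_j/\rho)(m/j)^2=\tau'$. So for one of the centers $g$, the compact convex set $D=\Pi\{f\in\lambda_{j'}\mathcal B:\|R_{L'}f-g\|_\mu\le\tau'\}$ satisfies

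$$\Gamma(D)\ge e^{-4j-j'/2}\,(3/\rho)^{-8j}\,e^{-j}=e^{-j'}.$$

Since $\frac12(D-D)\subseteq A_\mu(L',j',\tau')$, (F5) shows that $L'$ is $(j',\tau')$-good. ∎

**Proof of Theorem 11.** We begin with a crude map. Apply (6) with $j=1/2<\ln2$ and point masses $\mu$. By symmetry, $|f(x)|\le4m^2$ for all $f\in\mathcal B_0$ and all $x$.

By the Hahn–Banach theorem, evaluation at $x$ extends from $\ker\Pi\cap\mathrm{span}\,\mathcal B$ to a linear functional $\psi_x$ on $\mathrm{span}\,\mathcal B$ with $|\psi_x|\le4m^2$ on $\mathcal B$. The difference $f(x)-\psi_x(f)$ vanishes when $\Pi f=0$, so it equals $(L\Pi f)(x)$ for a linear map $L$. The residuals of this map on $\mathcal B$ are bounded by $4m^2$. This proves the theorem for $h<4$. By (7), the map is also $(1,16C_0m^3)$-good.

Fix a universal $\rho$ so small that $12\rho b^3\le1/2$, and let $C_1=64C_0b^3/\rho$. If $\tau=C_1(m/j)^3$, then Lemma 12 gives $\tau'\le C_1(m/(bj))^3$. By induction, a $(j,C_1(m/j)^3)$-good map exists for every $j\in\{1,b,b^2,\dots\}$ with $j\le m$.

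For $h\ge4$, take the largest such $j$ with $j\le h/4$, and let $L$ be the corresponding map. Put $\tau=C_1(m/j)^3$, fix $\mu$, and let $A=A_\mu(L,j,\tau)$.

By (F5), each translate $y+A$ with $|y|\le\sqrt j$ has measure at least $e^{-3j/2}$. A maximal disjoint family of such translates shows that $\sqrt j\,\mathbb B^m$ is covered by at most $e^{3j/2}$ translates of $2A$. By (F4), $K$ is covered by at most $e^j$ translates of $C_0(m/j)E$. Combining the two covers and moving the centers into $K$, we obtain at most $e^{5j/2}$ functions $f_i\in\mathcal B$ with

$$K\subseteq\bigcup_i(\Pi f_i+\beta A),\qquad\beta=4C_0(m/j)^{3/2}.$$

Every $f\in\mathcal B$ can thus be written as $f_i+\beta f'+f_0$, where $f'\in\lambda_j\mathcal B$, $\|R_Lf'\|_\mu\le\tau$ and $f_0\in(2+\beta\lambda_j)\mathcal B_0$. Then $R_Lf=R_Lf_i+\beta R_Lf'+f_0$. By (6), $R_L\mathcal B$ is covered by at most $e^{7j/2}\le e^h$ balls of radius

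$$\beta\tau+(2+\beta\lambda_j)(m/j)^2\le C(m/j)^{9/2}.$$

Since $j>h/(4b)$, the theorem follows. ∎

### 7.4 The Splitting Theorem

**Proof of Theorem 7.** Suppose first that $\mathcal X$ is finite and $\mathcal F$ is compact. Take $S,m,t$ and $\mathcal B_0$ from Lemma 9, so that $m\le(1+\eta)k$. Let $\mathcal B=\mathcal F-\mathcal F$, and let $\Pi$ be restriction to $S$.

If $m=0$, then $\mathrm{fat}_{23t}(\mathcal B)=0$. All functions in $\mathcal B$ are then bounded by $23t$, and $P=0$ works.

Otherwise, for $0<j\le m$, apply Lemma 3 with $s_0=23t(m/j)^2$. This gives $H(Ct(m/j)^2,\mathcal B_0)\le j$, so $\mathcal B/(Ct)$ satisfies (6). Apply Theorem 11 with $h=\eta m/2\le\eta k$, and set $P=L\Pi$. Its rank is at most $m$. The resulting scale is $Ct\eta^{-9/2}\le C\gamma/\eta^6$.

The general case follows by the compactness argument in Appendix A.3. ∎

## 8. Consequences of the Splitting

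**Corollary 13 (Subadditivity).** *Inequality (2) holds for all convex classes $\mathcal F_1,\dots,\mathcal F_r$ on a common domain, all $\gamma_i>0$ and all $\eta\in(0,1]$.*

**Proof.** Apply the right-hand side of (1) to each summand, then (3), then the left-hand side of (1) to the sum. Use $\eta/3$ each time, and note that $(1+\eta/3)^2\le1+\eta$. ∎

Because $V$ is a linear space, parameter counting becomes available for every convex class, even after a non-convex operation. Call $\psi:\mathbb R^r\to\mathbb R$ *$p$-piecewise linear* if there are $p\ge1$ affine functions $a_1,\dots,a_p$ such that $\psi$ is affine on each set where the pattern $(\mathbf 1[a_l>0])_{l\le p}$ is constant.

**Corollary 14.** *Let $\psi$ be $p$-piecewise linear and $1$-Lipschitz for the $\ell_1$ norm. Let $\mathcal F_1,\dots,\mathcal F_r$ be convex, and let $k=\sum_i\mathrm{fat}_{\gamma_i}(\mathcal F_i)<\infty$. Then the class $\mathcal H=\{\psi(f_1,\dots,f_r):f_i\in\mathcal F_i\}$ satisfies*

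$$\mathrm{fat}_{C(\gamma_1+\dots+\gamma_r)}(\mathcal H)\le Ck\ln(2p).$$

**Proof.** Split $\mathcal F_i\subseteq V_i+\mathcal G_i$ by Theorem 7 with $\eta=1$, at scales $s_i=C\gamma_i$. Let $\theta=4\sum_is_i$, and suppose that $n$ points are $\theta$-shattered with witness $w$. We may assume $n\ge2k$.

Cover each $\mathcal G_i$ under the uniform distribution on these points. There are at most $e^k$ tuples of centers $(g_i)$. Replacing the remainders by their centers changes a function in $\mathcal H$ by at most $\theta/4$ in $L_2$, hence by less than $\theta$ at all but $n/16$ points. So every binary vector is within Hamming distance $n/16$ of a pattern

$$\big(\mathbf 1[\psi(g_1+v_1,\dots,g_r+v_r)(x)>w(x)]\big)_x,\qquad v_i\in V_i.$$

By Hoeffding's inequality, there must be at least $e^{n/3}$ such patterns. If $k=0$ there is only one, so $n=0$.

Otherwise, $(v_i)$ ranges over a space of dimension at most $2k$. On such a space, $N\ge2k$ affine functions have at most $(eN/2k)^{2k}$ sign patterns. Apply this first to the $np$ functions that select the pieces of $\psi$, and then to the $n$ resulting affine functions. We get

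$$e^{n/3}\le e^k\,p^{2k}\,(en/2k)^{4k},$$

which implies $n\le Ck\ln(2p)$. ∎

Since $V$ does not depend on the distribution, second-order statistics also apply to every convex class.

**Corollary 15.** *Let $\mathcal F$ be convex and pointwise bounded, with $k=\mathrm{fat}_\gamma(\mathcal F)<\infty$. There is a feature map $\phi:\mathcal X\to\mathbb R^d$ with $d\le2k$ such that, for every distribution $\mu$ and every $s\ge C\gamma$,*

$$\Big|\ln\mathcal N(s,\mathcal F,\mu)-\tfrac12\ln\det\big(I+s^{-2}\,\mathbb E_\mu[\phi\phi^\top]\big)\Big|\le Ck.$$

**Proof.** Apply Theorem 7 with $\eta=1$, and let $\mathcal G=(I-P)\mathcal F$. Then $H(s_0,\mathcal G)\le k$ for $s_0=C\gamma$. We have $\mathcal F\subseteq P\mathcal F+\mathcal G$ and $P\mathcal F\subseteq\mathcal F-\mathcal G$. In particular $P\mathcal F$ is pointwise bounded, so it is a bounded convex set of some dimension $d\le2k$.

By (F4), there is an ellipsoid $\mathcal E=\{x\mapsto\langle w,\phi(x)\rangle:w\in\mathbb B^d\}$ such that each of $\mathcal E$ and $P\mathcal F$ is covered by at most $e^{Ck}$ translates of the other. For $s\ge2s_0$ it follows that

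$$\ln\mathcal N(2s,\mathcal E,\mu)-Ck\le\ln\mathcal N(s,\mathcal F,\mu)\le\ln\mathcal N(s/2,\mathcal E,\mu)+Ck.$$

In $L_2(\mu)$, the squared semi-axes of $\mathcal E$ are the eigenvalues $\sigma_i^2$ of $\mathbb E_\mu[\phi\phi^\top]$. The usual volume bounds give $\ln\mathcal N(s,\mathcal E,\mu)=\frac12\sum_i\ln(1+\sigma_i^2/s^2)+O(d)$. Doubling $s$ changes this expression by $O(d)$. ∎

## 9. On the Limitations of Splitting

The next theorem shows that convexity is needed, that the loss of margin in (2) must grow polynomially in $1/\eta$, and that the remainder cannot be required to have small norm.

**Theorem 16.**

*(a) For every $n$ there are classes $\mathcal F,\mathcal F'$, each of fat-shattering dimension at most $1$ at every margin, with $\mathrm{fat}_1(\mathcal F+\mathcal F')=n$.*

*(b) The factor $C\eta^{-7}$ in (2) cannot be replaced by $o(1/\eta)$, even for $r=2$.*

*(c) For all $k\ge2s>0$ there are a convex class with $\mathrm{fat}_1(\mathcal F)\le k$ and a distribution $\mu$ with the following property. Any linear space that is within $\|\cdot\|_\mu$-distance $s$ of every $f\in\mathcal F$ has dimension at least $\frac12\lfloor k^2/(2s^2)\rfloor$.*

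**Proof.** In (a) and (b), the domain has $n$ points and $\mathcal F'$ is the class of constant functions.

(a) List $\{\pm1\}^n$ as $y_1,y_2,\dots$, and let $\mathcal F=\{y_i+3i\mathbf 1\}$. This class is totally ordered pointwise, so it shatters no pair. However, $\mathcal F+\mathcal F'\supseteq\{\pm1\}^n$.

(b) Let $\mathcal F=\{f\in[-2,2]^n:\sum_xf(x)=0\}$. Then $\mathcal F+\mathcal F'\supseteq[-1,1]^n$, so $\mathrm{fat}_1(\mathcal F+\mathcal F')=n$. Any $n-1$ coordinates of a function in $\mathcal F$ have their sum in $[-2,2]$. For $\gamma=3/(n-1)$ we therefore have $\mathrm{fat}_\gamma(\mathcal F)\le n-2$, while $\mathrm{fat}_\gamma(\mathcal F')=1$. For $\eta=1/n$, the factor must exceed $1/(2\gamma)=(n-1)/6$.

(c) Let $N=\lfloor k^2/(2s^2)\rfloor$, let $\mathcal F=\{f\in\mathbb R^N:\sum_x|f(x)|\le k\}$, and let $\mu$ be uniform. The squared distances of the $N$ functions $ke_i$ from a linear space $V$ sum to $k^2(N-\dim V)/N$. If this is at most $Ns^2$, then $\dim V\ge N/2$. ∎

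## 10. Conclusions

Theorems 6 and 7 identify the fat-shattering dimension of a convex class with the cost of its best split into parameters and entropy. Taking $\eta=1$,

$$\tfrac12\,\mathrm{fat}_{13s}(\mathcal F)\le\kappa_s(\mathcal F)\le2\,\mathrm{fat}_{cs}(\mathcal F).$$

An operation that behaves well on linear spaces and on covers can therefore be analyzed for all convex classes. We close with three examples.

**Example 1 (Mixing regularizers).** Suppose that a predictor is a sum of components with separate convex constraints, for instance an $L_1$ ball, a kernel ball and an unregularized linear model. Let the components have dimensions $k_i$ at margins $\gamma_i$. By (2) and the margin bound of Bartlett (1998), margin-error minimization at margin $C\sum_i\gamma_i$ reaches excess error $\epsilon$ from $\tilde O(\sum_ik_i/\epsilon^2)$ examples. The bound holds even if the components are huge and nearly cancel each other.

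**Example 2 (A hidden layer of convex units).** Consider $\sum_{i\le r}a_i\max(f_i,0)$ with fixed weights satisfying $\sum_i|a_i|\le1$. Let each $f_i$ range over a convex class of dimension $k$ at margin $\gamma$. Corollary 14, applied to the classes scaled by $|a_i|$, bounds the dimension at margin $C\gamma$ by $Crk\ln(2r)$. No bound on the activations is needed.

**Example 3 (Averaged examples).** Extend each $f\in\mathcal F$ to distributions on $\mathcal X$ by $\bar f(p)=\mathbb E_{x\sim p}f(x)$, as when examples are pooled or randomly perturbed. This map is linear, and by Jensen's inequality it does not increase uniform entropy. So $\kappa_s(\bar{\mathcal F})\le\kappa_s(\mathcal F)$. For convex $\mathcal F$, (1) gives $\mathrm{fat}_{C\gamma/\eta^7}(\bar{\mathcal F})\le(1+\eta)\mathrm{fat}_\gamma(\mathcal F)$, however many points are averaged.

Two questions remain open. The best exponent of $1/\eta$ in (2) lies between $1$ and $7$. Also, our proof gives no efficient way to compute the space $V$, which in the Euclidean case can be found by linear algebra.

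## Appendix A. Proofs Omitted from the Text

### A.1 Proof of Lemma 3

Let $q(s)=\lfloor j\sqrt{s_0/s}\rfloor$ for $s>s_0$, and let $q(s)=\lfloor(j+|\mathcal X|)\sqrt{s_0/s}\rfloor$ for $0<s\le s_0$. This function is non-increasing and left-continuous. It satisfies $\mathrm{fat}_s(\mathcal G)\le q(s)$ and $q(16s)\le q(s)/4$.

Put $a_i=\max\{s:q(s)\ge i\}$ for $i\ge1$. The box $\mathcal Q=\prod_i[-a_i,a_i]$ has $\mathrm{fat}_s(\mathcal Q)=q(s)$. On the disjoint union of the two domains, the class $\mathcal G\times\mathcal Q$ has dimension between $q(s)$ and $2q(s)$. So (F6) applies to it, and

$$H(s,\mathcal G)\le H(s,\mathcal G\times\mathcal Q)\le Cq(cs).$$

Thus $H(C's_0,\mathcal G)\le C'j$ for a universal $C'\ge1$. The hypothesis also holds with $(j/C',\,C'^2s_0)$ in place of $(j,s_0)$, and this gives the lemma. ∎

### A.2 Proof of Proposition 5

For integers $a\ge1$, the definition gives $k_{\gamma/a}(\mu)\le a^2k_\gamma(\mu)$. By (1), it therefore suffices to show that

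$$\mathrm{fat}_\gamma(\mathcal W)\le6k^*_\gamma\qquad\text{and}\qquad k^*_\gamma\le16\big(2\,\mathrm{fat}_\gamma(\mathcal W)+1\big).$$

Let $n$ points with Gram matrix $G$ be $\gamma$-shattered. By symmetry and convexity, the witness can be taken to be zero. Then $G$ is invertible and $y^\top G^{-1}y\le\gamma^{-2}$ for all sign vectors $y$ (Sabato et al., 2013, Section 7.2). Averaging over $y$ gives $\mathrm{trace}(G^{-1})\le\gamma^{-2}$. Hence at least $n/2$ eigenvalues of $G/n$ are at least $\gamma^2/2$. For the uniform distribution on these points, $(n/2-k_\gamma)\gamma^2/2\le\gamma^2k_\gamma$, so $n\le6k_\gamma$.

Conversely, apply Lemma 9 on the support of $\mu$ with $\eta=1$. Let $\omega_m=\mathrm{vol}(\mathbb B^m)$. Adding a point $x$ to $S$ multiplies $\mathrm{vol}(\mathcal W|_S)$ by $\mathrm{dist}(x,\mathrm{span}\,S)\,\omega_{m+1}/\omega_m$. By maximality this factor is at most $4\gamma$. Since $\omega_{m+1}/\omega_m\ge(m+1)^{-1/2}$, every point of the support is within $4\gamma\sqrt{m+1}$ of $\mathrm{span}\,S$. So $k_\gamma(\mu)\le16(m+1)$, where $m\le2\,\mathrm{fat}_\gamma(\mathcal W)$. ∎

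### A.3 Proof of Theorem 7 for General Classes

Consider pairs $\alpha=(\mathcal Y,\mathcal F')$, where $\mathcal Y\subseteq\mathcal X$ is finite and $\mathcal F'$ is the convex hull of finitely many members of $\mathcal F$. These pairs are directed by inclusion. The finite case gives maps $P_\alpha$ on $\mathbb R^{\mathcal Y}$ of rank at most $(1+\eta)k$. Their residuals on $(\mathcal F'-\mathcal F')|_{\mathcal Y}$ have entropy at most $\eta k$ at scale $s=C\gamma/\eta^6$.

At any single point these residuals form a symmetric interval, so they are bounded by $se^{\eta k}$. Every $f\in\mathrm{span}(\mathcal F-\mathcal F)$ is a multiple of a member of $\mathcal F-\mathcal F$. Hence, for each $x$, the numbers $(P_\alpha(f|_{\mathcal Y}))(x)$ are defined and bounded for all large $\alpha$. Let $(Pf)(x)$ be their limit along a fixed ultrafilter that contains all tails of the directed set.

The map $P$ is linear. Its rank is at most $(1+\eta)k$, because every larger minor of the array $((Pf)(x))_{f,x}$ is a limit of zeros. Extend $P$ linearly to $\mathbb R^{\mathcal X}$ without enlarging its range.

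Suppose that $N$ members of $\mathcal F-\mathcal F$ have residuals more than $2s$ apart in $\|\cdot\|_\mu$. Then the same holds for $P_\alpha$ with some large $\alpha$, so $N\le e^{\eta k}$. A maximal such family gives a cover of radius $2s$. ∎
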